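# Slowdown Is Inherently Sequential: The Round Complexity of Annealed Langevin Dynamics and Training-Free Guided Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slowly annealed Langevin dynamics (SALD) and its velocity-aware variant (VA-SALD) reach their target by running for a time proportional to an action. We show that, in the worst case, this sequential cost cannot be traded for parallel computation, for training, or for a better guide schedule. Let $\kappa$ be the running time prescribed by the action bound, multiplied by the Lipschitz constant of the drift. Then $O(\kappa\log\kappa)$ rounds of polynomially many queries suffice. Conversely, every sampler that uses $R$ rounds of $N$ queries, and $N$ bits of arbitrary precomputed information, must satisfy $(R+1)\log^6(N+\kappa)=\Omega(\kappa)$. The lower bound holds for SALD with exact oracles. It also holds for the fixed guide $f(y)=y_d^2/2$ when the pretrained score is available at every noise level with uniform error $e^{-d}$.

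## 1 Introduction

Annealed samplers reach a difficult distribution through a path of intermediate ones [3]. In guided generation, the path is obtained by tilting the marginals of a pretrained diffusion model with a reward or a likelihood. The guided path is usually not the marginal flow of any process that is easy to simulate, so additional computation is spent at inference time to follow it.

One way to spend it is to move slowly. Guo, Tao and Chen [2] proved that Langevin dynamics follows a path when it is run for a time proportional to the Wasserstein action of the path. Nitanda, Bu, Lyu and Veeravalli [1] introduced VA-SALD for guided generation. It pays only for the action of a correction field, the part of the motion that the pretrained velocity misses. They close by asking how to keep the benefit of slowdown with fewer iterations, through acceleration or distillation, and how to design guide schedules with a smaller correction field.

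There are reasons to expect large savings. A path of action $\kappa$ has length at most $\sqrt\kappa$, so slowdown resembles a diffusive cost that momentum might reduce. Particle and lookahead methods [5, 6] spend computation in parallel. The guide given by Doob's $h$-transform needs no slowdown, and one can try to learn it [25].

We show that none of these approaches improves the worst case by more than logarithmic factors, unless it uses superpolynomial resources. In our examples, probability mass crosses a hidden graph with $D$ layers, which costs action about $D^2$. From inside the graph, no query distinguishes forward from backward. Every exploration is therefore a branching random walk, and needs about $D^2$ rounds to cross.

We prove the following.

- **The round complexity is linear in the action.** For instances of complexity $\kappa$ (Definition 2), $\widetilde\Theta(\kappa)$ rounds are necessary and sufficient for samplers with polynomial parallelism and storage. Using only $\kappa^{1-\delta}$ rounds requires $\exp(\Omega(\kappa^{\delta/6}))$ parallel queries or stored bits (Theorems 1 and 2).
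- **The same holds for a known rank-one quadratic guide.** Access to the pretrained score at all noise levels does not remove the need for slowdown (Theorem 3).
- **There is no general method for improving a guide schedule.** On the same examples, the constant schedule $f_t=f$ is optimal, up to factors polynomial in the dimension, once the rounds needed to evaluate a schedule are counted (Corollary 4). The dimension can be logarithmic in $\kappa$.

## 2 Problem Setup and Methods

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

### 2.1 SALD and Velocity-Aware SALD

We use the variance-preserving diffusion with $\sigma_t^2=2$. For $t\in[0,T]$, put $a_t=e^{t-T}$. Let $p_t$ be the law of $a_tY+\sqrt{1-a_t^2}\,Z$, where $Y\sim p_{\rm data}$ and $Z\sim\mathcal N(0,I_d)$ are independent. The pretrained velocity is $u_t(y)=y+\nabla\log p_t(y)$.

A guide schedule $(f_t)$ defines the path $\pi_t\propto p_te^{-f_t}$. VA-SALD with slowdown $r\ge1$ is

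$$
dX_s=b_s(X_s)\,ds+\sqrt2\,dW_s,\qquad b_s=r^{-1}u_{s/r}+\nabla\log\pi_{s/r},\qquad 0\le s\le S=rT. \tag{1}
$$

This is Option I of [1]. Option II replaces $u_t$ by $u_t-\nabla f_t$. If $p_{\rm data}=\mathcal N(0,I_d)$, then $u_t=0$ and (1) is SALD for an arbitrary path.

A *correction field* $m_t$ is a weak solution of $\partial_t\pi_t+\nabla\cdot(\pi_t(u_t+m_t))=0$. Its $\alpha$-action is

$$
\mathcal A_\alpha(\pi,m)=\int_0^T\frac1\alpha\log\mathbb E_{\pi_t}e^{\alpha\|m_t\|^2}\,dt .
$$

Let $\rho_s$ be the law of $X_s$. If the integrand is finite for all $t$, then [1, Corollary 2], with the log-Sobolev constants set to zero, gives

$$
\mathrm{KL}(\rho_S\|\pi_T)\le e^{T/(2r\alpha)}\Big(\mathrm{KL}(\rho_0\|\pi_0)+\frac{\mathcal A_\alpha(\pi,m)}{2r}\Big). \tag{2}
$$

### 2.2 Samplers with Parallel Queries and Advice

An oracle query specifies a time and a point. It returns the pretrained score and the value and gradient of the guide there.

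**Definition 1.** An *$(R,N)$-sampler* receives an advice string of $N$ bits, which may be any function of the instance. It then makes $R$ rounds of at most $N$ queries each and outputs a point. Queries may depend on all answers from earlier rounds. Computation and fresh randomness are unrestricted.

The model includes momentum and higher-order integrators, best-of-$N$, sequential Monte Carlo, tree search and Monte Carlo estimation of the Doob correction. The advice represents the result of unlimited training, such as the weights of a distilled model or of a learned guide. It is fixed before sampling, and the original model remains available at inference time.

### 2.3 Parallel Implementation of VA-SALD

**Assumption 1.** There are $L\ge1$ and $\Lambda\ge\max\{L,d\}$ such that each $b_s$ is $L$-Lipschitz, $\mathbb E\|X_0\|^2\le\Lambda$, and for all $s,s',y$,

$$
\|b_s(0)\|\le\Lambda,\qquad \langle y,b_s(y)\rangle\le\Lambda,\qquad \|b_s(y)-b_{s'}(y)\|\le\Lambda|s-s'|(1+\|y\|)^3 .
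$$

The next theorem is a time-dependent version of the Picard method of [7, 8]. We include it to show that our lower bounds are nearly tight.

**Theorem 1.** *Let Assumption 1 hold, with $S\ge1$ and $0<\varepsilon\le1/2$. Suppose the drift can be evaluated with error at most $\zeta\le1$. Then $O(LS\log(\Lambda S/\varepsilon))$ rounds, with $\mathrm{poly}(\Lambda S/\varepsilon)$ evaluations in total, produce a point whose law is within $\varepsilon+3\zeta\sqrt S$ of $\rho_S$ in total variation.*

The following definition records the cost that (2) assigns to an instance.

**Definition 2.** An instance has *complexity at most $\kappa$* if there are a correction field $m$, a number $\alpha>0$, and public parameters $\rho_0$ and $T,L,r_0\ge1$ such that

$$
\mathrm{KL}(\rho_0\|\pi_0)\le10^{-4},\qquad \mathcal A_\alpha(\pi,m)+T/\alpha\le r_0,\qquad LTr_0\le\kappa,
$$

and Assumption 1 holds with constants $(L,\kappa)$ for every $r\ge r_0$.

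**Corollary 1.** *For large $\kappa$, an $(O(\kappa\log\kappa),\mathrm{poly}(\kappa))$-sampler without advice has total variation error at most $0.1$ on every instance of complexity at most $\kappa$. This remains true if the oracle has uniform error $1/\kappa$.*

Both results are proved in Appendix C.

## 3 Round Complexity of SALD

In Sections 3 and 4, $n$ is a sufficiently large integer,

$$
N_n=\lfloor e^{n/10^6}\rfloor,\qquad\text{and $D$ is an even integer with }\sqrt n\le D\le N_n .
$$

**Theorem 2.** *There is a finite family of paths $(\pi_t)_{t\in[0,1]}$ on $\mathbb R^d$, $d=n$, with the following properties.*

1. *Each path has $Cd$-Lipschitz scores and a velocity field bounded by $CDd^{3/2}$. With $p_{\rm data}=\rho_0=\mathcal N(0,I_d)$, its complexity is at most $D^2n^5$.*
2. *Let the oracle return $\pi_t(x)$ and all its spatial derivatives exactly. For every $(R,N_n)$-sampler with $R\le D^2/n$, there is a path in the family on which the output law $\widehat\pi$ satisfies*
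$$
\mathrm{TV}(\widehat\pi,\pi_1)>0.99\qquad\text{and}\qquad W_1(\widehat\pi,\pi_1)>\sqrt d .
$$

The guide here is $f_t=\log(\varphi/\pi_t)$, where $\varphi$ is the standard Gaussian density. Thus the theorem applies in the exact oracle setting of [1]. Its proof is in Appendices D and E.

**Corollary 2.** *Let $\kappa$ be large. Suppose that, in each dimension, some $(R,N)$-sampler with exact oracles has total variation error at most $0.99$ on all instances of complexity at most $\kappa$. Then*

$$
(R+1)\log^6(N+\kappa)\ge c\kappa. \tag{3}
$$

For polynomial $N$, this matches Corollary 1 up to logarithmic factors. For $R\le\kappa^{1-\delta}$, with $\delta\in(0,1)$ fixed, it forces $N\ge\exp(\Omega(\kappa^{\delta/6}))$. Slowdown solves these instances with polynomially many queries, and any polynomial reduction in its depth makes the cost superpolynomial.

**Comparison with chain constructions.** Round lower bounds in optimization usually hide a chain of directions, one of which is revealed in each round [21]. A path that moves a unit distance along each of $R$ links has action at least $R^2$. This approach therefore suggests only a bound of order $\sqrt\kappa$. In our construction the sampler can always discover neighbouring points. What it cannot learn is whether moving to them is progress.

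## 4 Round Complexity of Velocity-Aware SALD

A pretrained diffusion model is a stronger oracle than a local gradient, since its scores at high noise depend on the whole data distribution. For example, they make every linear guide tractable [16]. We next place the hidden structure in the pretrained model and make the guide public.

**Theorem 3.** *Let $d=n+1$, $T=\log n$, and $f_t(y)=f(y)=y_d^2/2$. There is a finite family of Gaussian mixtures $p_{\rm data}$ on $\mathbb R^d$, each with a score oracle, with the following properties.*

1. *At every noise level, the true score is $Cd$-Lipschitz, and the oracle is within $e^{-d}$ of it at every point.*
2. *There is a correction field with $\mathcal A_\alpha(\pi,m)\le T/\alpha$ for $\alpha^{-1}=CD^2d^3$. The complexity is at most $D^2n^5$.*
3. *For every $(R,N_n)$-sampler with $R\le D^2/n$, there is a member of the family on which*
$$
\mathrm{TV}(\widehat\pi,\pi_T)>0.99\qquad\text{and}\qquad W_1(\widehat\pi,\pi_T)>\sqrt d .
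$$

The proof is in Appendix F. The prior consists mostly of two broad components, with the graph between them. These components conceal the graph at high noise, and they conceal all but a small part of it at low noise. The guide penalizes them and so drives the mass through the graph.

**Corollary 3.** *The bound (3) also holds for samplers that are required to succeed only for the guide $f_t(y)=y_d^2/2$, given any score oracle with uniform error $e^{-d}$.*

**Remark.** In both families, $\pi_0$ is within $e^{-d}$ in total variation of a public distribution. In Theorem 3 the same is true of $p_{\rm data}$, so unguided generation needs no queries. The proofs give the constant $0.994$. The total variation bounds therefore survive if the sampler also receives $N_n^3$ exact samples from $\pi_0$ and $p_{\rm data}$.

**Guide schedules.** Under Option II, the Doob guide has zero correction field [1, Section 4]. A schedule with no slowdown thus always exists. On our family, any saving in running time is paid back in evaluating the schedule.

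**Corollary 4.** *Suppose a procedure stores $N_n$ bits about each prior in Theorem 3 and specifies a schedule $(f'_t)$ with $f'_T=f$. Assume the following, with a public initial law and parameters common to the family.*

- *VA-SALD with this schedule, under either option, ends within total variation $1/2$ of $\pi_T$ after time $S'\ge1$.*
- *Its drift satisfies Assumption 1 with constants $L',\Lambda'$, where $\Lambda'S'\le N_n^{c}$.*
- *The drift can be computed to accuracy $1/(20\sqrt{S'})$, with probability at least $1-1/N_n$, from the stored bits and $R'\ge1$ rounds of $\sqrt{N_n}$ score queries.*

*Then $R'L'S'\ge cD^2/d^2$.*

For comparison, the constant schedule needs one score query per drift evaluation and has $LS=O(D^2d^5)$.

## Conclusion and Discussion

The action bounds of [1, 2] describe, up to logarithms, the worst-case number of sequential steps needed by any sampler with polynomial parallelism and storage. This answers the questions of [1] on acceleration, distillation and schedule design negatively at the level of general guarantees. A provable polynomial speedup must use structure beyond smoothness and the action of the correction field, even when the guide is a convex quadratic in one coordinate.

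The results have three limitations. They are worst-case oracle bounds and do not exclude speedups on particular data. They concern constant accuracy, and the power of the logarithm in (3) has not been optimized. Finally, Theorem 3 uses the oracle error $e^{-d}$ in an essential way, because a single exact score value could identify a member of a finite family. Theorem 2 needs no oracle error.

# Appendix

## A Other Related Work

**Annealed Langevin and parallel sampling.** Underdamped annealing improves the dependence of the iteration count on the accuracy [4]. Our bounds concern the dependence on the action. Round lower bounds for log-concave sampling in terms of the dimension appear in [11, 12]. Zhou and Suzuki [13] prove a lower bound linear in the log-Sobolev condition number. It counts total queries, so it does not restrict depth when many queries run in parallel.

**Diffusion models and guidance.** Xun and Price [9] prove a lower bound of $\widetilde\Omega(\sqrt d)$ score queries, and Kou and Wang [10] prove lower bounds on parallel rounds. Both concern unguided generation, where $\widetilde O(d)$ queries suffice [23].

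Guided sampling is computationally hard in general [14, 15], and oracle lower bounds are known for reward-guided autoregressive sampling [24]. These results do not relate depth to the action. Moitra, Risteski and Rohatgi [16] prove NP-hardness for rank-one quadratic guides with exponentially large entries, and leave the case of polynomially bounded entries open. Taking $D$ close to $N_n$ in Theorem 3 gives an unconditional $e^{\Omega(d)}$ lower bound for a rank-one guide of unit curvature. This does not settle their question, which assumes exact scores and bounded support.

**Techniques.** Randomly labelled graphs and lazy exposure of their edges come from [17, 18]. The product argument in Proposition 1 follows [19], and removing advice through many instances is a known method [20]. Concealing a mixture component under a broader one appears in [22], and concealing it within the score error appears in [9]. Our contribution is the diffusive bound on depth and its realization by paths of small action, including the guided path of a diffusion model.

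## B Auxiliary Lemmas

In the constructions we write

$$
N=N_n,\qquad M=N^{12},\qquad Q=N^{20},\qquad \omega=1000,\qquad \varrho=\omega\sqrt n .
$$

We use repeatedly that $\mathbb P(\|Z\|>\varrho/20)\le e^{-n}$ for $Z\sim\mathcal N(0,I_n)$.

**Lemma 1.** *There are unit vectors $w_{j,\ell}\in\mathbb R^n$, $(j,\ell)\in[N]\times[Q]$, whose pairwise inner products have absolute value at most $1/100$. For each $x\in\mathbb R^n$ there is a set $\mathcal I(x)$ of at most eight of these vectors with the following property. If the segment $[\varrho w,\varrho w']$ meets the closed ball $B(x,\varrho/10)$, then $w$ or $w'$ lies in $\mathcal I(x)$. The case $w=w'$ is allowed.*

*Proof.* Choose the vectors independently and uniformly from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, the first property fails with probability at most $N^{42}e^{-n/20000}<1$.

If $\|x\|>1.1\varrho$, no segment meets the ball, and we take $\mathcal I(x)=\emptyset$. Otherwise let $\mathcal I(x)=\{w:\langle x,w\rangle\ge0.39\varrho\}$. A point of a segment gives weight at least $1/2$ to one endpoint $\varrho w$. If that point lies in the ball, then $\langle x,w\rangle\ge(0.5-0.005-0.1)\varrho$, so $w\in\mathcal I(x)$. With $k=|\mathcal I(x)|$, Cauchy–Schwarz gives $0.39k\le1.1\sqrt{k+k^2/100}$. Hence $k\le8$. ∎

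Let $\mu:[0,5]\to[0,2]$ be the piecewise linear function with values $2,2,1,1,1,0$ at $0,1,2,3,4,5$. For $\lambda\in\mathbb R$, let $\nu_\lambda$ be the probability density on $[0,5]$ proportional to $e^{-\lambda\mu(\xi)^2}$.

**Lemma 2.** *There is a coupling $\xi_\lambda\sim\nu_\lambda$ in which $\lambda\mapsto\xi_\lambda$ is $20$-Lipschitz. For $\lambda\ge0$,*

$$
\nu_{-\lambda}([2,5])\le3e^{-3\lambda},\qquad \nu_\lambda([0,4])\le8e^{-3\lambda/4}. \tag{4}
$$

*Proof.* Let $F_\lambda$ be the distribution function, and put $\xi_\lambda=F_\lambda^{-1}(U)$ for a single uniform variable $U$. Since $0\le\mu^2\le4$,

$$
|\partial_\lambda F_\lambda(\xi)|=|\mathrm{Cov}_{\nu_\lambda}(\mu^2,\mathbf 1_{[0,\xi]})|\le4\min\{F_\lambda(\xi),1-F_\lambda(\xi)\}.
$$

The density is monotone, so on one side of $\xi$ it is at most $\nu_\lambda(\xi)$. The minimum is therefore at most $5\nu_\lambda(\xi)$. Implicit differentiation gives $|\partial_\lambda\xi_\lambda|\le20$. For (4), compare the masses with those of $[0,1]$ and $[4.5,5]$, respectively. ∎

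## C Analysis of the Parallel Implementation

*Proof of Theorem 1.* Put $\Gamma=10\Lambda S/\varepsilon$. Divide $[0,S]$ into $\lceil2LS\rceil$ equal windows, and divide each window into steps of length $\eta$. In a window with grid points $s_0,s_1,\dots$ and initial state $y$, set $Y^0_k=y$ and

$$
Y^{j+1}_k=y+\eta\sum_{i<k}\widehat b_{s_i}(Y^j_i)+\sqrt2\,(W_{s_k}-W_{s_0}),\qquad j=0,\dots,J.
$$

Here $\widehat b$ is the approximate drift, which may use independent random seeds. Each value of $j$ takes one round. Keep $Y_{s_k}=Y_k^{J+1}$ and pass to the next window.

These points interpolate to a process $dY_s=\beta_s\,ds+\sqrt2\,dW_s$, with $\beta_s=\widehat b_{s_k}(Y^J_k)$ on $[s_k,s_{k+1})$. The drift $\beta$ is adapted, because $Y^j_k$ uses the Brownian motion only up to time $s_k$.

Let $\tau$ be the first time at which $\|Y_s\|\ge\Gamma$, or the Brownian increment within the current step has norm at least $\eta^{1/3}$. Fix $s<\tau$ in step $k$, and put $\Delta_j=\max_{i\le k}\|Y_i^{j+1}-Y_i^j\|$. Since a window has length at most $1/(2L)$,

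$$
\Delta_j\le\tfrac12\Delta_{j-1}+\zeta/L,\qquad \Delta_0\le C\Gamma/\eta .
$$

For a suitable $J=O(\log(\Gamma/\eta))$, it follows that

$$
\|\beta_s-b_{s_k}(Y_{s_k})\|\le\zeta+L\Delta_J\le3\zeta+\eta.
$$

Thus $\|\beta_s\|\le C\Gamma^2$ and $\|Y_s-Y_{s_k}\|\le C\Gamma^2\eta^{1/3}$. Take $\eta$ to be of order $\Gamma^{-15}$, with a small constant. Assumption 1 then gives

$$
\|\beta_s-b_s(Y_s)\|\le3\zeta+C\Gamma^4\eta^{1/3}\le\zeta':=3\zeta+\frac{\varepsilon}{2\sqrt S}.
$$

Let $Y'$ agree with $Y$ until $\tau$ and follow the exact drift afterwards. By Girsanov's theorem and Pinsker's inequality, the path laws of $Y'$ and $X$ are within $\zeta'\sqrt{S/8}$ in total variation.

Itô's formula and optional stopping give $\mathbb P(\sup_s\|X_s\|\ge\Gamma)\le5\Lambda S/\Gamma^2\le\varepsilon/4$. The Brownian condition in $\tau$ is triggered with probability at most $4d(S/\eta)e^{-\eta^{-1/3}/(2d)}\le\varepsilon/4$. Hence $\mathbb P(\tau\le S)\le\varepsilon/2+\zeta'\sqrt{S/8}$. The total error is at most $\varepsilon/2+\zeta'\sqrt S=\varepsilon+3\zeta\sqrt S$. ∎

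*Proof of Corollary 1.* Take $r=10^4r_0$. By (2) and Pinsker's inequality, $\mathrm{TV}(\rho_S,\pi_T)\le0.01$. Apply Theorem 1 with $\varepsilon=0.01$, $\zeta=3/\kappa$ and $LS\le10^4\kappa$. ∎

## D Analysis of the Hidden Graph

### D.1 Crossing One Graph

The graph has layers $0,\dots,D$, each with $M$ vertices. Consecutive layers are joined by two uniform perfect matchings, and all matchings are independent. Edges are counted with multiplicity.

The vertices of layer $0$ carry the *public* labels $1,\dots,M$. The other vertices receive distinct *private* labels, chosen uniformly from $\{M+1,\dots,Q\}$. A query of a label returns $\bot$ if the label is unused. Otherwise it returns the multiset of labels of the neighbours.

A player *wins* by querying the label of a vertex in layer $D$. A win is visible in the transcript, since exactly these vertices have a private label and degree two.

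**Lemma 3.** *A player with $R_*\le2D^2/n$ rounds and at most $K=N^5$ queries in total wins with probability at most $1/N$.*

*Proof.* **Step 1: reduction to a forest.** Expose the graph as the game proceeds. A label is *seen* once it has been queried or returned. Process each round in two phases.

1. Handle the queried labels that have not been seen. A public one creates a root. For a private one, reveal whether it is in use.
2. *Open* every queried vertex that is not yet open, by exposing its remaining edges in uniformly random order.

Declare a failure if an unseen private label is found to be in use, or if an exposed edge leads to a vertex already encountered.

Before a failure, at most $3K$ vertices are encountered and at most $3K$ edges are exposed. The unseen private labels are exchangeable. The endpoint of a new edge is uniform among at least $M-3K$ vertices. The probability of failure is therefore at most

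$$
\frac{KDM}{Q-M-4K}+\frac{9K^2}{M-3K}\le\frac{12}{N^2}.
$$

Until a failure occurs or layer $D$ is reached, the game can be coupled with the following game on a forest.

- Unseen private labels return $\bot$.
- A root has height $0$ and two children of height $1$. Any other node of height $0$ has one child, of height $1$.
- A node of positive height has three children. One of them, chosen uniformly, reverses the direction of the step into that node. The other two continue in that direction.
- A new child receives a uniform unseen label, public at height $0$ and private otherwise.

We extend the player's strategy to all transcripts, within its budgets. The forest has at most $3K$ nodes. Its depth is at most $R_*$, because a child cannot be opened in the round that creates it. It remains to bound the probability that the forest reaches height $D$.

**Step 2: removing the information from layer $0$.** Public labels reveal returns to height $0$, so the player's choices are not independent of the heights. Fix $i\le3K$ and let $v$ be the $i$th node created. Condition on the history through the opening that creates $v$, and suppose $v$ has height $D/2$.

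Modify the rest of the game as follows. Every descendant of $v$ receives a private label and, when opened, three children, whatever its height. The original and modified games agree until a descendant of $v$ has height $0$. If a descendant reaches height $D$ in the original game, then some descendant in the modified game has height $0$ or $D$.

In the modified game, the choices of reversing children at and below $v$ have no effect on the labels. They are therefore independent of which descendants the player creates. Condition on this set of descendants, identifying each by its sequence of child positions. Along the path from $v$ to any one of them, the steps $\epsilon_k\in\{\pm1\}$ satisfy

$$
\mathbb E[\epsilon_{k+1}\mid\epsilon_0,\dots,\epsilon_k]=\epsilon_k/3,
$$

where $\epsilon_0$ is the step into $v$. Hence $\epsilon_1+\dots+\epsilon_k+\epsilon_k/2$ is a martingale with increments bounded by $2$. By Azuma's inequality, the height changes by at least $D/2$ with probability at most

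$$
2\exp\Big(-\frac{(D/2-1)^2}{8R_*}\Big)\le2e^{-n/256}.
$$

Every node of height $D$ has an ancestor of height $D/2$. A union bound over $i$ and over the descendants shows that the player wins with probability at most $12/N^2+18N^{10}e^{-n/256}\le1/N$. ∎

### D.2 Sampling with Advice

Let $G=(G_1,\dots,G_N)$ be independent copies of the labelled graph. Draw them in $\mathbb R^n$ by placing the vertex of $G_j$ with label $\ell$ at $\varrho w_{j,\ell}$, and drawing edges as segments. Let $E_j$ be the set of positions of the last layer of $G_j$. For a point $y\in\mathbb R^d$, write $x$ for its first $n$ coordinates.

Call an oracle *local* if each query determines a ball of radius $\varrho/10$, and the answer depends on $G$ only through the edges and last-layer vertices that meet this ball. Edges are regarded as unoriented segments. By Lemma 1, a query to a local oracle can be simulated by eight simultaneous label queries.

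**Proposition 1.** *Suppose the oracle is local and the targets $\pi^G$ satisfy*

$$
\pi^G\big(\mathrm{dist}(x,E_j)\le\varrho/20\big)\ge0.998/N\qquad\text{for all }G\text{ and }j. \tag{5}
$$

*For every $(R,N)$-sampler with $R\le D^2/n$, there is a $G$ with $\mathrm{TV}(\widehat\pi,\pi^G)>0.994$ and $W_1(\widehat\pi,\pi^G)>0.994\,\varrho/20$.*

*Proof.* **Step 1: a product bound.** Consider a player who explores all the graphs for $R+1$ rounds, with at most $8N^3$ queries to each graph per round. These budgets satisfy Lemma 3, since $R+1\le2D^2/n\le2N^2/n$. Fix the player's randomness.

Let $V_j^k$ be the largest probability of winning on $G_j$ within these budgets, given the transcript for $G_j$ after $k$ rounds. The event that a given joint transcript occurs is an intersection of events about the individual graphs. Conditionally on it, the graphs are independent, and each is conditioned only on its own transcript.

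For any $I\subseteq[N]$, the product $\prod_{j\in I}V^k_j$ is therefore a supermartingale in $k$. Since $V_j^0\le1/N$, the player wins on every graph in $I$ with probability at most $N^{-|I|}$.

**Step 2: a fixed advice string.** Fix a string, independently of $G$. Let $q_j(G)$ be the probability that the sampler, given this string, outputs a point with $\mathrm{dist}(x,E_j)\le\varrho/10$. Call $j$ *heavy* if $q_j(G)\ge0.002/N$. Call the string *useful for $G$* if at least $0.002N$ indices are heavy.

Run $N^2$ independent copies of the sampler in parallel. In one further round, query the labels of $\mathcal I(x)$ for each output. This is a player of the kind considered in Step 1. Given $G$, it wins on every heavy graph with probability at least $1-Ne^{-0.002N}\ge1/2$. A union bound over $I$ gives

$$
\mathbb P_G(\text{the string is useful})\le2\cdot2^N\cdot N^{-0.002N}.
$$

**Step 3: all strings.** There are $2^N$ strings, and $2^{2N+1}N^{-0.002N}<1$ for large $N$. Hence there is a $G$ for which no string is useful, including its actual advice.

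For this $G$ and its advice, let $E$ be the union of the sets $E_j$ over the indices that are not heavy. Put

$$
F(y)=\min\{\varrho/20,\ (\varrho/10-\mathrm{dist}(x,E))_+\}.
$$

The sets $E_j$ are more than $\varrho$ apart, so (5) gives $\mathbb E_{\pi^G}F\ge0.998^2\varrho/20$. On the other hand, $\mathbb E_{\widehat\pi}F\le0.002\,\varrho/20$. Both claims follow, because $F$ is $1$-Lipschitz and takes values in $[0,\varrho/20]$. ∎

### D.3 A Route Through the Graph

Given $G$, choose one of the graphs uniformly and a uniform vertex of its layer $0$. Walk to layer $D$, choosing uniformly between the two forward edges at each step. Define a random curve $\theta:[0,5]\to\mathbb R^n$ as follows.

- On $[0,2]$ it stays at the origin.
- On $[2,3]$ it moves linearly to the first vertex.
- On $[3,4]$ it follows the walk, crossing each edge linearly in time $1/D$.
- On $[4,5]$ it stays at the last vertex.

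The curve is $2D\varrho$-Lipschitz, and $\|\theta\|\le\varrho$. Perfect matchings preserve the uniform law, and $\mu$ is constant on $[3,4]$. For an independent $\xi\sim\nu_\lambda$ we therefore have the following property.

**(P)** For $\xi\le3$, the law of $\theta(\xi)$ does not depend on $G$. Conditionally on $\xi\in[3,4]$, we have $\mu(\xi)=1$, and $\theta(\xi)$ is a uniform point on a uniformly chosen edge. For each $\xi\ge4$, it is uniform on $\bigcup_jE_j$.

In particular, the weight of an edge reveals neither its layer nor its orientation.

## E Analysis of the Lower Bound for SALD

*Proof of Theorem 2.* Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/20]$ and $0$ on $[1/10,\infty)$. Let $\psi$ be the probability density proportional to $\varphi(x)\chi(\|x\|/\varrho)$. Its normalizing constant lies in $[1-e^{-n},1]$. Let $\varphi_\omega$ be the density of $\mathcal N(0,\omega^2I_n)$. With $\lambda_t=n(2t-1)$, define

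$$
\pi_t(x)=e^{-n}\varphi_\omega(x)+(1-e^{-n})\,\mathbb E\,\psi\big(x-\theta(\xi_{\lambda_t})\big).
$$

**Lower bound.** By (P) and the support of $\psi$, the oracle for $\pi_t$ and its derivatives is local. Condition (5) follows from (4) with $\lambda=n$. Proposition 1 proves part 2.

**Velocity.** With probability $e^{-n}$, let $Y_t$ be a draw from $\varphi_\omega$ that is constant in $t$. Otherwise let $Y_t=\theta(\xi_{\lambda_t})+Z$, with an independent $Z\sim\psi$. Then $Y_t\sim\pi_t$, and Lemma 2 gives $\|\dot Y_t\|\le80D\varrho n$.

Differentiating test functions along $Y_t$ shows that $m_t(x)=\mathbb E[\dot Y_t\mid Y_t=x]$ generates the path. It obeys the same bound. With $\alpha^{-1}=(80D\varrho n)^2$, we may take $r_0=2/\alpha=CD^2n^3$.

**Regularity.** For $\|x\|>1.1\varrho$, the score is $-x/\omega^2$. For $\|x\|\le2\varrho$ and $\|x-\theta\|\ge\varrho/20$,

$$
\varphi(x-\theta)\le(2\pi)^{-n/2}e^{-1250n}\le e^{-n}\varphi_\omega(x).
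$$

Treating the region where $\chi=1$ separately, we obtain, for $\|x\|\le2\varrho$ and $k=1,2$,

$$
\|\nabla^k\psi(x-\theta)\|\le Cn^{k/2}\big(\psi(x-\theta)+e^{-n}\varphi_\omega(x)\big).
$$

Hence $\|\nabla^k\pi_t\|\le Cn^{k/2}\pi_t$ on this ball. It follows that the score is $Cn$-Lipschitz and that $\langle x,\nabla\log\pi_t(x)\rangle\le Cn$ everywhere.

Since $|\partial_t\log\nu_{\lambda_t}|\le8n$, the same estimate gives $\|\partial_t\nabla\log\pi_t\|\le Cn^{3/2}$. Assumption 1 holds with $L=Cn$ and $\Lambda=Cn^{3/2}$.

**Initialization.** By (4), the components with $\xi\ge2$ have mass at most $3e^{-3n}$ at time $0$. Thus $\pi_0\ge(1-2e^{-n})\varphi$ on $B(0,\varrho/20)$. Everywhere, $\varphi/\pi_0\le e^n\omega^n$. Therefore $\mathrm{KL}(\varphi\|\pi_0)\le Cne^{-n}$.

Finally, $LTr_0\le CD^2n^4\le D^2n^5$, which proves part 1. ∎

*Proof of Corollary 2.* Here $N$ denotes the budget of the given sampler. Take $n=\lceil10^6\log(N+\kappa+1)\rceil$, so that $N_n\ge N+\kappa$. Let $D$ be the largest even integer with $D^2n^5\le\kappa$.

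If $D<\sqrt n$, then $\kappa\le4n^6$ and (3) is immediate. Otherwise Theorem 2 gives $R>D^2/n\ge\kappa/(4n^6)$. ∎

## F Analysis of the Lower Bound for Velocity-Aware SALD

### F.1 The Pretrained Model

Write $y=(x,z)\in\mathbb R^n\times\mathbb R$. Put $H=10\sqrt n$ and $\gamma(\xi)=\omega(\mu(\xi)-1)_+$. Draw $\xi\sim\nu_{-H^2/8}$, the route $\theta$, and a uniform sign $\varsigma$, independently. Given these variables, a sample of $p_{\rm data}$ has independent parts

$$
x\sim\mathcal N\big(\theta(\xi),(1+\gamma(\xi)^2)I_n\big),\qquad z\sim\mathcal N\big(\varsigma H\mu(\xi),1\big).
$$

We suppress the argument $\xi$. At signal level $a\in(0,1]$, the noised density $p$ is the mixture, with the same weights, of

$$
k(x,z)=\mathcal N\big(x;a\theta,(1+a^2\gamma^2)I_n\big)\,\mathcal N(z;\varsigma aH\mu,1).
$$

The components with $\xi\le1$ form the *background*. They have $\theta=0$, $\gamma=\omega$ and $\mu=2$. Let $g$ be the ratio of the $x$-density of a component to that of the background:

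$$
g(x)=\frac{\mathcal N(x;a\theta,(1+a^2\gamma^2)I_n)}{\mathcal N(x;0,(1+a^2\omega^2)I_n)}.
$$

Every component has $\theta=0$ or $\gamma=0$. Maximizing the quadratic exponent gives

$$
\log g\le\frac n2\log(1+\omega^2)+\frac{\|\theta\|^2}{2\omega^2}\le8n. \tag{6}
$$

The $z$-density of the background is at least $\frac12\mathcal N(|z|;2aH,1)$. For $0\le\mu\le2$,

$$
\frac{\mathcal N(z;\varsigma aH\mu,1)}{\mathcal N(|z|;2aH,1)}\le e^{a^2H^2(4-\mu^2)/2}.
$$

The density of $\xi$, divided by the mass of the background, is $e^{-H^2(4-\mu^2)/8}$. Thus the weighted $z$-density of a component, divided by that of the whole background, is at most

$$
2\exp\big((4-\mu^2)(4a^2-1)H^2/8\big)\le2e^{150n}. \tag{7}
$$

Conditional expectations given $y$ below refer to the posterior law of the component.

**Lemma 4.** *For all $a$ and $y$, $\ \mathrm{tr}\,\mathrm{Cov}(\nabla\log k\mid y)\le Cn$. Consequently, $\|\nabla^2\log p\|_{\rm op}\le Cn$.*

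*Proof.* The $z$-coordinate contributes at most $4H^2$. The $x$-coordinates contribute at most $\mathbb E[\|\nabla\log g\|^2\mid y]$.

The function $\log g$ is a concave quadratic with Hessian between $-I$ and $0$. By (6), $\|\nabla\log g\|^2\le2(8n-\log g)$. The posterior given $y$ is the posterior given $z$ alone, reweighted by $g(x)$. Jensen's inequality gives

$$
\mathbb E[-\log g\mid y]\le\log\mathbb E[1/g\mid y]=-\log\mathbb E[g(x)\mid z]\le-\log\mathbb P(\xi\le1\mid z).
$$

In the third expression $x$ is held fixed, and the last step uses $g=1$ on the background. By (7), $\mathbb P(\xi\le1\mid z)\ge e^{-150n}/9$. This proves the first claim. The second follows from

$$
\nabla^2\log p=\mathbb E[\nabla^2\log k\mid y]+\mathrm{Cov}(\nabla\log k\mid y).\qquad∎
$$

**Lemma 5.** *There is a local oracle within $e^{-d}$ of $\nabla\log p$ for all $a\in(0,1]$ and all $y$.*

*Proof.* Discard a component if $\xi\ge3$ and either $a^2\le1/8$ or $\|x/a-\theta\|>\varrho/10$. Let the oracle return

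$$
\mathbb E[\nabla\log k\mid y,\ \text{not discarded}].
$$

By (P), this oracle is local, with ball $B(x/a,\varrho/10)$.

A discarded component has $\mu\le1$ and $\gamma=0$. Its weighted density relative to the background is at most $g(x)$ times the left side of (7). If $a^2\le1/8$, this product is at most $2e^{8n-3H^2/16}\le2e^{-10n}$.

If $a^2>1/8$, then $\|x-a\theta\|^2>\varrho^2/800$. Also $\|x\|^2\le2\|x-a\theta\|^2+2a^2\varrho^2$, so

$$
\log g\le7n+\frac{\|x\|^2}{2(1+a^2\omega^2)}-\frac{\|x-a\theta\|^2}2\le8n-\frac{\|x-a\theta\|^2}{4}\le-300n .
$$

The product is again at most $2e^{-10n}$. Integrating over $\xi\in[3,5]$, the discarded components have posterior probability $q\le4e^{-10n}$. By Cauchy–Schwarz and Lemma 4, the error is at most $\sqrt{Cnq}/(1-q)\le e^{-d}$. ∎

### F.2 The Guided Path

*Proof of Theorem 3.* Part 1 is given by Lemmas 4 and 5.

**The path.** For every real $\beta$,

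$$
\mathcal N(z;\beta,1)\,e^{-z^2/2}=2^{-1/2}e^{-\beta^2/4}\,\mathcal N(z;\beta/2,1/2).
$$

Under $\pi_t\propto p_te^{-f}$, the variable $\xi$ therefore has law $\nu_{\lambda_t}$, where $\lambda_t=H^2(a_t^2/4-1/8)$. With $\xi=\xi_{\lambda_t}$ and an independent $(Z,Z')\sim\mathcal N(0,I_{n+1})$, the point

$$
Y_t=\Big(a_t\theta(\xi)+\sqrt{1+a_t^2\gamma(\xi)^2}\,Z,\ \ \tfrac12\varsigma a_tH\mu(\xi)+\tfrac1{\sqrt2}Z'\Big)
$$

has law $\pi_t$.

**Lower bound.** At time $T$ we have $a_T=1$ and $\lambda_T=H^2/8$. Thus (4) implies (5). Lemma 5 and Proposition 1 prove part 3.

**Correction field.** By Lemma 2, $|\frac d{dt}\xi_{\lambda_t}|\le10H^2$. Hence $\|\dot Y_t\|\le Cn(D\sqrt n+\|Z\|)$. The score is an average of component scores, so $\|u_t(y)\|\le2\|y\|+2\varrho$.

The field $m_t(y)=\mathbb E[\dot Y_t-u_t(Y_t)\mid Y_t=y]$ is a correction field. By Jensen's inequality,

$$
\mathbb E_{\pi_t}e^{\alpha\|m_t\|^2}\le\mathbb E\exp\big(C\alpha n^2(D^2n+\|Z\|^2+Z'^2)\big)\le e
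$$

when $\alpha^{-1}$ is a sufficiently large constant multiple of $D^2n^3$. Therefore $\mathcal A_\alpha(\pi,m)\le T/\alpha$, and we take $r_0=2T/\alpha$.

**Regularity.** By Lemma 4, the drift is $Cn$-Lipschitz. Averaging component scores gives $\|\nabla\log p_t(0)\|\le2\varrho$ and

$$
\langle y,\nabla\log p_t(y)\rangle\le-\frac{\|y\|^2}{1+\omega^2}+2\varrho\|y\|.
$$

Since $r\ge r_0\ge2(1+\omega^2)$, it follows that $\langle y,b_s(y)\rangle\le Cn$. Moreover,

$$
\partial_t\nabla\log p_t=\mathbb E[\partial_t\nabla\log k\mid y]+\mathrm{Cov}(\partial_t\log k,\nabla\log k\mid y).
$$

Here $\|\nabla\log k\|$ and $\|\partial_t\nabla\log k\|$ are at most $C(\|y\|+\sqrt n)$, and $|\partial_t\log k|\le C(\|y\|^2+n)$. Assumption 1 thus holds with $L=Cn$ and $\Lambda=Cn^{3/2}$.

**Initialization.** Take $\rho_0=\mathcal N(0,I_n)\otimes\mathcal N(0,1/2)$. Since $a_0=1/n$, convexity of relative entropy gives

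$$
\mathrm{KL}(\rho_0\|\pi_0)\le\frac n2\log(1+a_0^2\omega^2)+\frac{a_0^2\varrho^2}2+a_0^2H^2\le\frac Cn .
$$

Finally, $LTr_0\le CD^2n^4\log^2n\le D^2n^5$, which proves part 2. ∎

By (4), the components with $\xi\ge2$ have mass at most $e^{-d}$ under both $\pi_0$ and $p_{\rm data}$. The other components are public. This justifies the Remark in Section 4. Corollary 3 follows from the proof of Corollary 2, with Theorem 3 in place of Theorem 2.

### F.3 Guide Schedules

*Proof of Corollary 4.* Apply Theorem 1 with $\varepsilon=1/4$ and $\zeta=1/(20\sqrt{S'})$, using the stored bits as advice. If $c$ is small enough, there are at most $\sqrt N$ drift evaluations in total. Each round then contains at most $N$ score queries, and all evaluations are accurate with probability at least $1-N^{-1/2}$.

On every member of the family, the total variation error is at most

$$
\frac12+\frac14+\frac3{20}+N^{-1/2}<0.99 .
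$$

The number of rounds is at most $CR'L'S'\log(4\Lambda'S')\le CR'L'S'n$. By Theorem 3, this exceeds $D^2/n$. ∎
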